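# The Minimax Regret of Linear Bandits on $\ell_p$-Balls, Uniformly in $p\in(1,2]$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore [1] proved that with full information the regret on the $d$-dimensional $\ell_p$-ball is $O(\sqrt{nL})$, where $L=\min\{q,\log d\}$ and $q=p/(p-1)$. They left the bandit setting open. There the minimax regret is $\Theta(\sqrt{dn})$ at $p=1$, while the known $\tilde O(\sqrt{dn})$ bound for $p>1$ has a constant exponential in $1/(p-1)$. We determine the minimax regret up to universal constants for all $p\in(1,2]$, $d\ge2$ and $n\ge dL$. The rate changes at the horizon $N=dq^2L$. Before $N$ it is $d^{1/2-1/q}\sqrt n+(n/q)\log(2N/n)$, and afterwards it is $\sqrt{dnL\log(2n/N)}$. In particular, the factor $\sqrt{\log d}$ that can be removed at $p=1$ is necessary at long horizons for every $p$ slightly larger than $1$.

## 1 Introduction

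With full information, online linear optimisation on $\ell_p$-balls behaves well as $p$ decreases to $1$. The bound of Zimmert and Lattimore [1] moves from $\sqrt n$ to the rate $\sqrt{n\log d}$ of Hedge. They proved it for online stochastic mirror descent (OSMD) and for Thompson sampling, and asked for lower bounds and an extension to bandit feedback.

With bandit feedback the regret is $\Theta(\sqrt{dn})$ at $p=1$ and $O(\sqrt{dn\log n})$ at $p=2$. Neither bound contains $\log d$, so one might hope that a good potential gives the larger of these two rates throughout the interval. We show that no algorithm does.

**Contribution.** Let $d\ge2$, $p\in(1,2]$ and
$$q=\frac p{p-1},\qquad L=\min\{q,\log d\},\qquad N=dq^2L .$$
An oblivious adversary chooses $\ell_1,\dots,\ell_n$ in the unit ball $B_q^d$. In round $t$ the learner plays $A_t\in B_p^d$ and observes $\langle A_t,\ell_t\rangle$. The regret is $\mathfrak R_n=\max_{a\in B^d_p}\mathbb E\sum_t\langle A_t-a,\ell_t\rangle$, and $\mathfrak R_n^*$ is its minimax value.

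**Theorem 1.** *For all $n\ge dL$, with universal implied constants,*
$$\mathfrak R_n^*\asymp\begin{cases}d^{1/2-1/q}\sqrt n+\dfrac nq\log\dfrac{2N}n&\text{if }n\le N,\\[3mm]\sqrt{dnL\log\dfrac{2n}N}&\text{if }n\ge N.\end{cases}$$

The theorem has three consequences that cannot be seen at the endpoints.

(a) *The hardest ball can lie strictly between $\ell_1$ and $\ell_2$.* For large $d$ and $n=d^2$, the regret has order $\sqrt{dn}$ at $p=1$ and $\sqrt{dn\log d}$ at $p=2$. At $q=\log d$ it has order $\sqrt{dn}\,\log d$.

(b) *There is a phase of almost linear growth.* Between $n=dq^2$ and $n=dq^2L$ the regret has order $(n/q)\log(2N/n)$, although it is already far below the trivial bound when $q$ is large.

(c) *The regret can be much smaller than $\sqrt{dn}$.* For large $q$, $d\ge q^q$ and $n=\lceil dq\rceil$, it has order $d\log q$, whereas $\sqrt{dn}\asymp d\sqrt q$.

**Related work.** The case $p=1$ reduces to a $2d$-armed bandit, where the Tsallis potential gives $O(\sqrt{dn})$ [2]. The bound for $p=2$ is due to Bubeck, Cesa-Bianchi and Kakade [3]. The closest work is by Bubeck, Cohen and Li [4], who prove $\mathfrak R^*_n\le2^{6/(p-1)}\sqrt{dn\log n}$ for $p\in(1,2]$. For the Euclidean ball, recent papers give a lower bound of order $\sqrt{dn}$ up to logarithms [5] and high-probability upper bounds [6]. Linear lower bounds are known when $d$ is much larger than $n$ [7]. We know of no earlier bandit lower bound that exhibits the factor $L$.

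Several ingredients are borrowed. Hiding information behind noise normal to the boundary is an idea of Shamir [8]. Li, Wang and Zhou [9] used stages at geometric scales to obtain a factor $\sqrt{\log n}$ for changing action sets. The first term for $n\le N$ adapts the construction of [10]. Our algorithms use the Tsallis potential [2], a modification of the barrier in [4], and the added log-barrier of [4]. Random subsampling of arms is familiar from bandits with many good arms [11].

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\operatorname{av}(x)$ for the average of the coordinates of $x$. Products, quotients and functions of vectors are coordinatewise. The Bregman divergence of $F$ is $\mathrm D_F$, and $0/0=0$. We often use that $1/q\le p-1\le2/q$ and $2/3<L\le q$.

## 2 The cost of information

The factor $L$ has a geometric source. Consider the point of the sphere whose coordinates are all equal, and measure cost as distance below the tangent plane there. Reweighting the coordinates by constant factors costs about $1/q$. Moving all the weight to one coordinate, in order to observe it, costs $1-d^{-1/q}\asymp L/q$. So observing is $L$ times as expensive as using what was observed. At $p=1$ both moves are free.

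**Noise.** All noise variables are independent, with density $f(x)=8\cos^2(4\pi x)$ on $[-1/8,1/8]$. This is the usual density from the van Trees inequality. It is continuously differentiable on $\mathbb R$, has mean zero, and has Fisher information $I=64\pi^2$. The following standard score calculation is proved in Appendix A.

**Lemma 2.** *Suppose that for $t\le T$ one observes $Y_t=o_t+\langle v_t,\theta\rangle+\langle b_t,\xi_t\rangle$, where $\xi_t$ is a noise vector and $o_t,v_t,b_t$ are functions of $Y_1,\dots,Y_{t-1}$. Assume that $\|v_t\|_2\le C\|b_t\|_2$ for some finite $C$. Then for every bounded function $U$ of the observations, $\mathbb E_\theta U$ is continuously differentiable in $\theta$ and*
$$(\partial_i\mathbb E_\theta U)^2\le I\;\mathbb E_\theta[U^2]\;\mathbb E_\theta\sum_{t=1}^T\frac{v_{ti}^2}{\|b_t\|_2^2}.$$

**Coordinates.** Let $m=2\lfloor d/2\rfloor$. We use losses $\ell=-m^{-1/q}\lambda$ with $\lambda\in[-1,1]^m$, padded with a zero if $d$ is odd. These lie in $B_q^d$. An action $a$ is represented by $w=m^{1/p}(a_1,\dots,a_m)$. Then $\operatorname{av}(|w|^p)\le1$, and the *gain* $-\langle a,\ell\rangle$ equals $\operatorname{av}(w\lambda)$.

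Pair each $i\le m/2$ with $i'=i+m/2$, and call $z\in\mathbb R^m$ *balanced* if $z_{i'}=-z_i$ for all pairs. A balanced $z$ with $\|z\|_\infty\le1/2$ defines a base point $u=(1+z)^{1/p}$ with $\operatorname{av}(u^p)=1$. For an action $w$ define
$$r=w/u,\qquad c=1-\operatorname{av}(u^{p-1}w),\qquad b=(1-c,\ r_1/m,\dots,r_m/m).$$
The number $c$ is the cost of $w$, and $b$ will be its vector of noise weights. Let $\psi(s)=s\log(1+s)$. On $(0,\infty)$, the function $\psi(s)/s$ is increasing and $\psi(s)/s^2$ is decreasing.

**Lemma 3.** *Every action satisfies*
$$\text{(a)}\quad\operatorname{av}\psi(|r-1|)\le4qc,\qquad\qquad\text{(b)}\quad\sum_{i\le m/2}\frac{(r_i-r_{i'})^2}{m^2\|b\|_2^2}\le\frac{32qc}L .$$

*Proof.* Let $\varphi(x)=|x|^p-1-p(x-1)$ and $s=|x-1|$. For $y\ge0$ we have $|1\pm y|^{p-2}\ge1/(1+y)$, so Taylor's formula gives
$$\frac{\varphi(x)}{p(p-1)}\ge\int_0^s\frac{s-y}{1+y}\,dy=(1+s)\log(1+s)-s\ge\frac{\psi(s)}2 .$$
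The last step is the inequality $\log(1+s)\ge2s/(2+s)$. On the other hand,
$$\operatorname{av}(u^p\varphi(r))=\operatorname{av}(|w|^p)-1+pc\le pc .$$
Since $u^p\ge1/2$, part (a) follows. In particular $c\ge0$.

Let $V$ be the left side of (b). By the definition of $b$ we have $V\le2$, which proves (b) when $c\ge1/2$. When $c<1/2$ we have $\|b\|_2^2\ge1/4$, and hence
$$V\le\min\Big\{2,\ 8\sum_{i=1}^m\frac{(r_i-1)^2}{m^2}\Big\}\le8\sum_{i=1}^m\min\Big\{1,\frac{(r_i-1)^2}{m^2}\Big\}\le8\sum_{i=1}^m\frac{\psi(|r_i-1|)}{\psi(m)}\le\frac{32qc}{\log(1+m)} .$$
Finally, $\log(1+m)\ge\log d\ge L$. ∎

**Stages.** A stage has a base point $u=(1+z)^{1/p}$, a length $T$, and parameters $\alpha\in(0,1/8]$ and $\delta\in(0,q/8]$. The adversary draws a balanced $\theta$ whose first $m/2$ coordinates are independent and uniform on $[-1,1]$. It then uses
$$\lambda_{ti}=(\alpha+\xi_{t0})\,u_i^{p-1}+\frac{\delta\theta_i/q+\xi_{ti}}{u_i}.$$
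Since $u_i\in[1/2,3/2]$, we have $|\lambda_{ti}|\le7/8$. The gain of an action is
$$\alpha(1-c)+\frac\delta q\operatorname{av}(\theta r)+\langle b,\xi_t\rangle.\tag{1}$$
The base point has expected gain $\alpha$. The next two lemmas show that the learner cannot improve on this, while a comparator that knows $\theta$ can.

**Lemma 4.** *There is a universal $c_0>0$ with the following property. If for some $M\ge1$*
$$\delta\le\frac\alpha8\log(1+M)\qquad\text{and}\qquad\delta^2\le c_0\,\alpha\sqrt{\frac N{MT}},\tag{2}$$
*then every policy has expected total gain at most $T\alpha$ in the stage.*

*Proof.* By conditioning on its random seed, assume the policy is deterministic. Let $r_t,c_t,b_t$ belong to its action in round $t$, and put $\Gamma=\sum_t\mathbb Ec_t$. Let $y_t=r_t-1$, so that $\operatorname{av}(\theta r_t)=\operatorname{av}(\theta y_t)$. Truncate by setting $\bar y_{ti}=y_{ti}\mathbb 1(|y_{ti}|\le M)$. Lemma 3(a) gives
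$$\operatorname{av}|y_t-\bar y_t|\le\frac{4qc_t}{\log(1+M)},\qquad\operatorname{av}(\bar y_t^2)\le\frac{4Mqc_t}{\log(1+M)}\le8Mqc_t.\tag{3}$$
By (1), the first part of (3) and the first condition in (2), the expected total gain is at most
$$T\alpha-\frac{\alpha\Gamma}2+\frac\delta q\sum_t\mathbb E\operatorname{av}(\theta\bar y_t).\tag{4}$$

The observation (1) has the form in Lemma 2, with parameter $(\theta_i)_{i\le m/2}$ and $v_{ti}=\delta(r_{ti}-r_{ti'})/(qm)$. Put $\mathcal I_i=\mathcal I_{i'}=I\,\mathbb E\sum_tv_{ti}^2/\|b_t\|_2^2$. By Lemma 3(b),
$$\operatorname{av}(\mathcal I)\le\frac{64I\delta^2\Gamma}{qLm}.$$
For $i\le m/2$ and any bounded function $U$ of the observations, integration by parts, Lemma 2 and Cauchy–Schwarz give
$$|\mathbb E[\theta_iU]|=\Big|\mathbb E\Big[\frac{1-\theta_i^2}2\,\partial_i\mathbb E_\theta U\Big]\Big|\le\sqrt{\mathcal I_i\,\mathbb E[U^2]} .$$
The same bound holds for $\theta_{i'}=-\theta_i$. Take $U=\bar y_{ti}$, apply Cauchy–Schwarz over $t$ and $i$, and use (3):
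$$\frac\delta q\sum_t\mathbb E\operatorname{av}(\theta\bar y_t)\le\frac\delta q\sqrt{T\operatorname{av}(\mathcal I)\cdot8Mq\Gamma}\lesssim\delta^2\,\Gamma\sqrt{\frac{MT}N}.$$
For small enough $c_0$, the second condition in (2) bounds the left side by $\alpha\Gamma/2$. Substituting into (4) proves the lemma. ∎

**Lemma 5.** *Let $0<\varepsilon\le\delta/(144\alpha)$ and $\|z\|_\infty+2\varepsilon\le1/2$. Let $\zeta$ be a balanced random vector, independent of $\theta$ and the noise, with $\|\zeta\|_\infty\le\varepsilon$. Put $z^*=z+\varepsilon\theta+\zeta$. Then $w^*=(1+z^*)^{1/p}$ is an action, and its expected gain in each round of the stage is at least $\alpha+\delta\varepsilon/(18q)$.*

*Proof.* Since $z^*$ is balanced, $\operatorname{av}((w^*)^p)=1$. Consider $x\mapsto(1+z_i)^{1/q}(1+x)^{1/p}$. At $x=z_i$ it has value $1+z_i$ and derivative $1/p$. On $[-1/2,1/2]$ its second derivative is at least $-4/q$. Expand at $z_i$ and average over $i$. The linear terms cancel, so the cost of $w^*$ satisfies
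$$c\le\frac2q\operatorname{av}\big((z^*-z)^2\big)\le\frac{8\varepsilon^2}q .$$
The derivative of $r_i=w_i^*/u_i$ in $\theta_i$ is $(\varepsilon/p)(1+z_i)^{-1/p}(1+z_i^*)^{-1/q}\ge\varepsilon/3$. Hence $\mathbb E[\theta_ir_i]\ge(\varepsilon/3)\,\mathbb E\theta_i^2=\varepsilon/9$. By (1), the expected gain is at least
$$\alpha-\frac{8\alpha\varepsilon^2}q+\frac{\delta\varepsilon}{9q}\ge\alpha+\frac{\delta\varepsilon}{18q}.\qquad∎$$

## 3 Lower bounds

The minimax regret is at least the optimal Bayesian regret under any prior on loss sequences. We build priors from stages. Throughout, $\beta>0$ is a sufficiently small universal constant.

**Theorem 6.** *If $dL\le n\le N$, then $\mathfrak R^*_n\gtrsim(n/q)\log(2N/n)$. If $n\ge N$, then $\mathfrak R^*_n\gtrsim\sqrt{dnL\log(2n/N)}$.*

*Proof.* For $dL\le n\le N$, use one stage with $T=n$, $z=\zeta=0$ and
$$M=\sqrt{N/n}\in[1,q],\qquad\alpha=1/8,\qquad\delta=\beta\log(1+M),\qquad\varepsilon=\beta/30 .$$
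Here $\sqrt{N/(MT)}=\sqrt M\gtrsim\log^2(1+M)$, so (2) holds for small $\beta$. Also $\delta\le q/8$ and $\varepsilon\le\delta/18=\delta/(144\alpha)$. By Lemmas 4 and 5, the Bayesian regret is at least $n\delta\varepsilon/(18q)\gtrsim(n/q)\log(2N/n)$.

For $n\ge N$, use $J=1+\lfloor\log_{32}(n/N)\rfloor\le n$ stages of length $T=\lfloor n/J\rfloor\ge n/(2J)$. Any remaining rounds have zero loss. Draw independent $\theta^1,\dots,\theta^J$ and set
$$\varepsilon_j=2^{-11-j},\qquad z^j=\sum_{l\le j}\varepsilon_l\theta^l,\qquad\alpha_j=\beta4^j\sqrt{N/T},\qquad\delta_j=144\,\alpha_j\varepsilon_j .$$
Stage $j$ has base point $(1+z^{j-1})^{1/p}$, hidden vector $\theta^j$ and parameters $\alpha_j,\delta_j$. The whole loss sequence is drawn before play begins.

Since $N/n\le32^{1-J}$, we have $\alpha_j^2\le64\beta^2J2^{-J}\le32\beta^2$, so $\alpha_j\le1/8$. Moreover
$$\delta_j\le\frac{144}{4096}\alpha_j\le\frac{\alpha_j}8\log2,\qquad\delta_j^2=144^2\,2^{-22}\beta\,\alpha_j\sqrt{N/T}.$$
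Thus (2) holds with $M=1$. Apply Lemma 4 conditionally on all the randomness of the earlier stages. The learner gains at most $T\alpha_j$ in expectation in stage $j$.

The single comparator $w^*=(1+z^J)^{1/p}$ satisfies Lemma 5 in every stage, with $\zeta=\sum_{l>j}\varepsilon_l\theta^l$. The Bayesian regret is therefore at least
$$\sum_{j=1}^J\frac{T\delta_j\varepsilon_j}{18q}=\frac{2^{-19}\beta J\sqrt{NT}}q\gtrsim\sqrt{dnLJ}\gtrsim\sqrt{dnL\log(2n/N)}.\qquad∎$$

The remaining term in Theorem 1 comes from hiding one good coordinate. The proof is in Appendix B.

**Theorem 7.** *If $n\ge dL$, then $\mathfrak R^*_n\gtrsim d^{1/2-1/q}\sqrt n$.*

**Remark 8.** The full-information bound in [1] follows from a finite diameter and a uniformly bounded stability coefficient. Together these give $O(\sqrt n)$ regret. By Theorem 6, no instance of OSMD has both properties under bandit feedback for any $p\in(1,2]$ and $d\ge2$. Since the lower bound is Bayesian, it also rules out a uniformly bounded information ratio for any potential of finite diameter.

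## 4 Mirror descent

We now match the lower bounds. We use the usual mirror descent inequality, with learning rates absorbed into the potential ([1, Theorem 2]; [12, Chapter 28]). Let $F$ be Legendre, and let $\mathcal K$ be a compact convex set that meets the interior of its domain. Put $X_1=\operatorname{argmin}_{\mathcal K}F$ and $X_{t+1}=\operatorname{argmin}_{x\in\mathcal K}\{\langle x,\hat\ell_t\rangle+\mathrm D_F(x,X_t)\}$. Then for all $y\in\mathcal K$,
$$\sum_t\langle X_t-y,\hat\ell_t\rangle\le F(y)-F(X_1)+\sum_t\sup_{x\in\mathcal K}\big\{\langle X_t-x,\hat\ell_t\rangle-\mathrm D_F(x,X_t)\big\}.\tag{5}$$

**Coordinates.** Fix a nonempty $S\subseteq[d]$. Let $k=2|S|$, and let $a_1,\dots,a_k$ list the vectors $\pm e_j$ with $j\in S$. For $w\in\mathbb R^k_+$ put
$$\|w\|=\operatorname{av}(w^p)^{1/p},\qquad x(w)=k^{-1/p}\sum_iw_ia_i .$$
Then $\|x(w)\|_p\le\|w\|$, and every point of $B_p^d$ supported on $S$ equals $x(w)$ for some $\|w\|\le1$. Given a loss $\ell$, now write $\lambda_i=k^{1/q}\langle a_i,\ell\rangle$. Then $\langle x(w),\ell\rangle=\operatorname{av}(w\lambda)$ and $\operatorname{av}(|\lambda|^q)\le2$. Since $k\le d^2$,
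$$1-k^{-1/q}\le2L/q.\tag{6}$$

**Sampling and estimation.** Given $w>0$ with $\|w\|\le1$ and an exploration level $h\in(0,1/6]$, the learner plays

- $a_i$ with probability $P_i=\dfrac hk\Big(\dfrac{w_i}L+\dfrac1q\Big)$, for each $i$;
- $x(w)/\|w\|$ with probability $\|w\|\,(1-hk^{-1/q}/L)$;
- the origin otherwise.

The mean action is $x(w)$. By (6) and $\operatorname{av}(w)\le\|w\|$, the first two items have total probability at most
$$\|w\|+3h/q,\tag{7}$$
which we will keep at most $1$. If $a_i$ is drawn in the first item, the estimate is $\hat\ell=\lambda_ie_i/(kP_i)\in\mathbb R^k$. Otherwise it is zero. Thus $\mathbb E\langle y,\hat\ell\rangle=\langle x(y),\ell\rangle$ for every $y$.

**Potential.** Define
$$G(w)=\frac{\operatorname{av}(w^p-w)}{p(p-1)},\qquad H(w)=-2\operatorname{av}(\sqrt w).$$
Suppose $\|w\|\le1$. Then $-2\le H\le0$. The inequality $y^p-y\ge-(p-1)$ gives $G\ge-1$. The inequality $\operatorname{av}(w)\ge k^{-1/q}\|w\|$ and (6) give $G\le2L$. Hence $G/L+H$ has diameter at most $6$ on this set. The stability bound is proved in Appendix C.

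**Lemma 9.** *Let $0<\eta\le1/(72kqL)$. Suppose that either (i) $\mu h\ge1/12$, or (ii) $h=1/6$ and $\mu\ge1/L$. Then*
$$\mathbb E\sup_{y\ge0}\Big\{\langle w-y,\hat\ell\rangle-\frac{\mu\mathrm D_G(y,w)+\mathrm D_H(y,w)}\eta\Big\}\lesssim\eta kL .$$

At long horizons we add a barrier that becomes large only within distance $1/q$ of the boundary.

**Theorem 10.** *If $n\ge N$, then $\mathfrak R_n^*\lesssim\sqrt{dnL\log(2n/N)}$.*

*Proof.* Take $S=[d]$. Let $\gamma(w)=1-\operatorname{av}(w^p)$, $\gamma_0=\sqrt{dL/n}\le1/q$ and $\phi(\gamma)=\log(1+1/(q\gamma))$. Run mirror descent on $\mathcal K=\{w\ge0:\gamma(w)\ge\gamma_0\}$ with
$$F=\frac{G/L+H+\phi\circ\gamma}\eta,\qquad\eta=\frac1{144}\sqrt{\frac{\log(2n/N)}{dnL}},\qquad h=\frac{\min\{1,q\gamma(w)\}}6 .$$
Since $\|w\|\le1-\gamma(w)/2$, the quantity (7) is at most $1$. Since $\log(2x)\le x$, we have $\eta kqL\le1/72$.

The function $\phi$ is convex, with $-\phi'(\gamma)=1/(\gamma(1+q\gamma))$. Writing $\gamma=\gamma(w)$, it follows that
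$$\mathrm D_{\phi\circ\gamma}(y,w)\ge-\phi'(\gamma)\,p(p-1)\,\mathrm D_G(y,w)\ge\frac{\mathrm D_G(y,w)}{q\gamma(1+q\gamma)} .$$
So Lemma 9 applies with $\mu=1/L+1/(q\gamma(1+q\gamma))$. Case (i) holds when $q\gamma\le1$, and case (ii) holds otherwise.

Multiplying the optimal $w^*$ by $1-\gamma_0$ moves it into $\mathcal K$ and costs at most $n\gamma_0$. By (5),
$$\mathfrak R_n\lesssim n\gamma_0+\frac{6+\log(1+\sqrt{n/N})}\eta+n\eta dL\lesssim\sqrt{dnL\log(2n/N)}.\qquad∎$$

At shorter horizons the learner gives up on most of the ball. It draws a random set $S$ containing a fraction $n/N$ of the coordinates, and competes only with $B_1^d$ and with the points of $B_p^d$ supported on $S$. The first set is nearly optimal when the cumulative loss is concentrated on a few coordinates, and the second when it is spread out. The proof is in Appendix D.

**Theorem 11.** *If $dL\le n\le N$, then $\mathfrak R_n^*\lesssim d^{1/2-1/q}\sqrt n+(n/q)\log(2N/n)$.*

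Theorems 6, 7, 10 and 11 together prove Theorem 1.

## 5 Discussion

The factor $\sqrt L$ found in [1] for full information carries over to bandits at long horizons, and it cannot be improved. It replaces the exponential constant of [4]. For fixed $d$ and $n$, the rate in Theorem 1 tends to $\sqrt{dn}$ as $p\downarrow1$. For fixed $p$ close to $1$, it is eventually $\sqrt{dn\log d\log n}$. The almost linear phase connects these two behaviours.

**Open problems.** Theorem 1 does not cover $n<dL$. For moderate $q$, dense actions may then find a good coordinate faster than basis vectors do. The proof of Theorem 11 needs the losses to be independent of $S$, so the rate for $n\le N$ against adaptive adversaries remains open. We have not tried to optimise the universal constants.

## A Proof of Lemma 2

Let $Z_t=\xi_t+\langle v_t,\theta\rangle b_t/\|b_t\|_2^2$. Then $Y_t=o_t+\langle b_t,Z_t\rangle$. By induction, the observations are a function of $Z=(Z_t)_{t\le T}$ that does not involve $\theta$. The density of $Z$ is
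$$\prod_{t,j}f\Big(Z_{tj}-\langle v_t,\theta\rangle\frac{b_{tj}}{\|b_t\|_2^2}\Big).$$
For $\theta$ in a bounded set, this density has bounded support and bounded continuous $\theta$-derivatives. The derivatives vanish wherever the density does. Differentiating under the integral gives $\partial_i\mathbb E_\theta U=\mathbb E_\theta[UW]$, where
$$W=-\sum_t\frac{v_{ti}}{\|b_t\|_2^2}\sum_jb_{tj}\frac{f'(\xi_{tj})}{f(\xi_{tj})}.$$
The variables $f'(\xi_{tj})/f(\xi_{tj})$ are independent, with mean zero and variance $I$. Thus $W$ is a sum of martingale differences, and $\mathbb E_\theta W^2=I\,\mathbb E_\theta\sum_tv_{ti}^2/\|b_t\|_2^2$. The claim follows from Cauchy–Schwarz. ∎

## B Proof of Theorem 7

Let $\tau=10n/d$ and $\Delta=1/(10\sqrt{I\tau})\le1/8$. Draw $i$ uniformly from $[d]$ and use $\ell_t=-d^{-1/q}(\xi_t+\Delta e_i)\in B_q^d$. Fix a deterministic policy and define
$$Q_{ti}=\sum_{s\le t}\frac{A_{si}^2}{\|A_s\|_2^2},\qquad U_i=\max\Big\{\frac1n\sum_t|A_{ti}|,\ \mathbb 1(Q_{ni}>\tau)\Big\}\in[0,1].$$

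Consider an auxiliary experiment with a scalar parameter $\theta$, in which the rescaled observation is
$$\langle A_t,\xi_t\rangle+\theta A_{ti}\mathbb 1(Q_{ti}\le\tau).$$
At $\theta=\Delta$, its actions agree with those of the real experiment up to and including the first round with $Q_{ti}>\tau$. So $U_i$ is the same in both. By Lemma 2, $|\partial_\theta\mathbb E_\theta U_i|\le\sqrt{I\tau}$, and therefore $\mathbb E_\Delta U_i\le\mathbb E_0U_i+1/10$.

At $\theta=0$ the experiment does not depend on $i$. Since $\|A_t\|_1\le d^{1/q}$ and $\sum_iQ_{ni}\le n$,
$$\frac1d\sum_i\mathbb E_\Delta U_i\le d^{-1/p}+\frac n{d\tau}+\frac1{10}\le\frac1{\sqrt2}+\frac15<0.91 .$$
The Bayesian regret relative to $e_i$ is therefore
$$d^{-1/q}\Delta\,\mathbb E\sum_t(1-A_{ti})\ge0.09\,d^{-1/q}\Delta n\gtrsim d^{1/2-1/q}\sqrt n.\qquad∎$$

## C Proof of Lemma 9

Write $G=\operatorname{av}g_1(w)$ and $H=\operatorname{av}g_2(w)$. The second derivatives $g_1''(y)=y^{p-2}$ and $g_2''(y)=y^{-3/2}/2$ are nonincreasing. When $a_i$ is drawn, only coordinate $i$ contributes to the supremum. So the expectation $\sigma$ in the lemma is at most $\operatorname{av}(P\Psi)/\eta$, where
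$$\Psi_i=\sup_{y\ge0}\big\{s_i\nu-\mu\mathrm D_{g_1}(y,w_i)-\mathrm D_{g_2}(y,w_i)\big\},\qquad s_i=\frac{\eta|\lambda_i|}{P_i},\qquad\nu=|y-w_i| .$$
In both cases of the lemma, $4\eta kq\le1/(18L)\le\mu h$. Since $P_i\ge h/(kq)$, this gives $4s_i/\mu\le|\lambda_i|$.

**Large steps.** If $\nu\ge w_i$, then $\max\{y,w_i\}\le2\nu$, so $\mathrm D_{g_1}\ge\nu^p/4$. By Young's inequality, $P_i$ times the expression in braces is at most
$$P_i\,\frac\mu{4q}\Big(\frac{4s_i}\mu\Big)^q\le\frac{4P_is_i^2}{\mu q}|\lambda_i|^{q-2}\le\frac{4\eta^2k}{\mu h}|\lambda_i|^q .$$

**Small steps.** If $\nu\le w_i$, then $\mathrm D_{g_1}\ge\nu^2/(4w_i^{2-p})$ and $\mathrm D_{g_2}\ge\nu^2/(12w_i^{3/2})$. The expression in braces is then at most $s_i^2\min\{w_i^{2-p}/\mu,\,3w_i^{3/2}\}$. The sampling probabilities satisfy
$$w_i\le\frac{LkP_i}h,\qquad w_i^{2-p}\le(2-p)w_i+(p-1)\le w_i+\frac2q\le\frac{3LkP_i}h .$$
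Hence $P_i$ times the expression is at most $(3\eta^2kL/h)\,\lambda_i^2\min\{1/\mu,\sqrt{w_i}\}$.

**Averaging.** We have $\operatorname{av}(|\lambda|^q)\le2$ and $\operatorname{av}(\lambda^2)\le2$. If $q\ge4$, then also $\operatorname{av}(\lambda^2\sqrt w)\le\sqrt{\operatorname{av}(\lambda^4)\operatorname{av}(w)}\le2$. Therefore
$$\sigma\le\frac{\eta k(8+6L)}{\mu h}\quad\text{for all }q,\qquad\qquad\sigma\le\frac{\eta k}h\Big(\frac8\mu+6L\Big)\quad\text{for }q\ge4 .$$
The first bound settles case (i). It also settles case (ii) for $q<4$, because then $\mu h\ge1/24$. The second bound settles case (ii) for $q\ge4$. ∎

## D Proof of Theorem 11

For $q<4$ the trivial bound $2n$ suffices, so assume $q\ge4$. Let $\rho=n/N$. The learner includes each coordinate in $S$ independently with probability $\rho$. Then $\mathbb Ek=2d\rho=2n/(q^2L)$.

**Bounding the cost of the restriction.** Let $\Lambda=\sum_t\ell_t$, so $\|\Lambda\|_q\le n$. If $\Lambda=0$, the restriction costs nothing. Otherwise put
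$$\omega_i=\frac{|\Lambda_i|^q}{\|\Lambda\|_q^q},\qquad\omega^*=\max_i\omega_i,\qquad Y=\max\Big\{\omega^*,\sum_{i\in S}\omega_i\Big\}.$$
The best total loss in $B_p^d$ is $-\|\Lambda\|_q$. The best among $B_1^d$ and the points of $B^d_p$ supported on $S$ is $-\|\Lambda\|_qY^{1/q}$. The difference is at most $(n/q)\log(1/Y)$.

The sum $\sum_{i\in S}\omega_i$ has mean $\rho$ and variance at most $\rho\omega^*$. By Chebyshev's inequality, it is below $\rho/2$ with probability at most $4\omega^*/\rho$. Hence
$$\mathbb E\log\frac1Y\le\log\frac2\rho+\frac{4\omega^*}\rho\log_+\frac\rho{2\omega^*}\le\log\frac2\rho+\frac2e .$$
The restriction therefore costs $O((n/q)\log(2N/n))$ in expectation.

**The algorithm.** Let $\tilde a_1,\dots,\tilde a_{2d}$ list all signed basis vectors. Given $S$, run mirror descent on
$$\mathcal K=\Big\{(z,w)\in\mathbb R_+^{2d}\times\mathbb R_+^k:\ \sum_jz_j+\|w\|\le1-\frac1{2q}\Big\}$$
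with
$$F(z,w)=-\frac2{\eta_0}\sum_j\sqrt{z_j}-2\sum_j\log z_j+\frac{G(w)/L+H(w)}\eta,\qquad\eta_0=\frac{d^{1/q}}{\sqrt n},\qquad\eta=\frac1{72kqL}.$$
If $S$ is empty, omit $w$ and all terms involving it.

With probability $z_j$ the learner plays $\tilde a_j$ and uses the estimate $\langle\tilde a_j,\ell\rangle/z_j$ in coordinate $z_j$ alone. On disjoint events it performs the first two items of the sampling scheme in Section 4, with $h=1/6$ and the probabilities and estimates given there. Otherwise it plays the origin. By (7), this is a probability distribution. Its mean is $\sum_jz_j\tilde a_j+x(w)$, and the estimates are unbiased.

**Bounding the stability.** Enlarge the supremum in (5) to the whole orthant, so that it separates over coordinates. By Lemma 9(ii), the $w$ coordinates contribute $O(\eta kL)=O(1/q)$ per round.

Suppose coordinate $z_j$ receives the estimate $s$, so $|s|\le1/z_j$. For $y\ge2z_j$, the derivative of the function being maximised is at most $1/z_j-2(1/z_j-1/y)\le0$. We may therefore restrict to $y\le2z_j$. There the small-step bound for $g_2$ in Appendix C gives a value of at most $3\eta_0s^2z_j^{3/2}$. The $z$ coordinates thus contribute, per round and in expectation, at most
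$$3\eta_0\sum_j\langle\tilde a_j,\ell\rangle^2\sqrt{z_j}\le3\sqrt2\,\eta_0\|\ell\|_4^2\le5\eta_0d^{1/2-2/q}.$$

**Bounding the diameter.** Represent the best restricted action by $(z^*,w^*)$ with $\sum_jz_j^*+\|w^*\|\le1$. Let $\varepsilon=d/(2n)<1$ and compare with
$$y=\Big(1-\frac1{2q}\Big)\Big((1-\varepsilon)(z^*,w^*)+\varepsilon\Big(\frac{\mathbf 1}{2d},0\Big)\Big)\in\mathcal K .$$
This changes the total loss by at most $n/(2q)+d/2$. Every $z$ coordinate of $y$ is at least $1/(8n)$, while $-\sum_j\log z_j\ge2d\log(2d)$ on $\mathcal K$. Therefore
$$F(y)-F(X_1)\le\frac{2\sqrt{2d}}{\eta_0}+4d\log\frac{4n}d+432\,kqL .$$

**Combining the terms.** Apply (5), average over $S$ and add the cost of the restriction. This gives
$$\mathfrak R_n\lesssim d^{1/2-1/q}\sqrt n+\frac nq\log\frac{2N}n+d\log\frac{4n}d .$$
It remains to absorb the last term. If $q\ge\log d$, it is at most $2\sqrt{dn}\le2e\,d^{1/2-1/q}\sqrt n$. If $q<\log d$, then $L=q$ and $n=\tau dq$ for some $\tau\in[1,q^2]$. In that case
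$$d\log(4\tau q)\le d\log\frac{2q^2}\tau+2d\log\tau\lesssim d\tau\log\frac{2q^2}\tau=\frac nq\log\frac{2N}n.\qquad∎$$
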